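# No Oracle Needed: Minimax Randomization Tests for Heterogeneous Effects in Panel Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariate-adjusted randomization tests have little power against treatment effects that cancel on average. Zheng and Zhang (2026) showed that a sign-selected test detects such effects at the scale $N^{-1/4}$. Their theorem assumes a balanced design, Gaussian errors, geometric decay, and an oracle for the outcome means and the unsigned conditional average treatment effects (CATEs). We reach the same scale without these assumptions. The key is a quadratic identity among staggered cohorts in which the untreated outcomes cancel for every unit. It gives an exact, fit-once test with a finite-sample power guarantee. Under Gaussian errors, we determine the minimax local power of every completely randomized panel design, with and without the oracle, and construct tests that attain it. Sign selection falls strictly below the oracle bound. In the setting of the earlier theorem, an augmented version of our oracle-free test has limiting power one at the scale $N^{-1/4}$.

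## 1 Introduction

An intervention rolled out over time may help some units and harm others. A training program, for instance, may raise the earnings of some workers and interrupt the careers of others, leaving the average almost unchanged. Randomization tests remain valid in such experiments, but a statistic that compares cohort means will rarely reject.

Zheng and Zhang (2026) address this problem by estimating the CATE up to sign and choosing each unit's sign anew under every candidate assignment. Their power comparison (their Theorem 4) concerns $N$ units in a balanced staggered-adoption design with independent $N(0,\sigma^2)$ errors. Effects have standard deviation $\theta_N$ and decay geometrically at a rate $\rho\le1/2$. If $\sqrt N\theta_N^2/\sigma^2\to h$ and the average effect is negligible, the sign-selected test has limiting power
$$1-\Phi(z_{1-\alpha}-hB_g),\qquad B_g>0, \tag{1}$$
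while covariate adjustment has limiting power $\alpha$. The test in (1) is given the true outcome means and the true unsigned CATEs. The theorem therefore leaves open whether a test computed from the data can detect effects of this size whatever their signs, and whether $B_g$ is the best constant.

This article answers both questions.

1. **The oracle can be removed.** A fixed quadratic statistic detects effects of root mean square size $N^{-1/4}$ in every finite population with bounded fourth moments. Effects may vary arbitrarily over units and lags. Only the last lag is excluded, and this exclusion is unavoidable (Proposition 1 and Theorems 1 and 2).
2. **The best oracle-free power can be attained.** A convex program chooses the statistic without using the assignments. Under Gaussian errors, the resulting test attains the exact minimax local power. The outcome regression needs no rate of convergence (Theorem 2).
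3. **The constant in (1) can be improved.** We find the optimal constant $B_{\rm or}$ for tests that have the oracle, for every design and lag profile. With $T$ periods, $B_g^2\le\{1-1/(4T+4)\}B_{\rm or}^2$, and $B_g/B_{\rm or}$ can be arbitrarily small (Theorems 3 and 4).

Adding a standard kernel statistic preserves the minimax property. It also raises the limiting power to one against the alternatives in (1) with $h>0$, still without an oracle.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 constructs the test, Section 5 gives the power comparison, and Section 6 discusses limitations. Proofs are in the appendix.

## 2 Related work

The closest work concerns model-assisted randomization tests. Rosenbaum (2002) uses outcome residuals, Guo et al. (2025) refit a flexible model under each assignment, and Zhang and Gao (2025) split the assignments adaptively. We take the panel model and the principle of fitting once without the assignments from Zheng and Zhang (2026), whose December 2026 revision also analyzes oracle tests. Chen (2026) studies power in staggered designs with a fixed number of units and a long series.

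A second line of work tests for unobserved heterogeneity. The scale $N^{-1/4}$ and the second-order score are classical there; see Chesher (1984), Bennala et al. (2012) and Gu (2016). The preprint *Testing for Omitted Heterogeneity* (2026) gives optimality results in moment-condition models. Our oracle score is a second-order score centered over cohorts. Ding et al. (2016) discuss comparisons of variances between two arms. Arellano and Bonhomme (2012) identify variances of individual coefficients in panels by restricting the serial dependence of the errors. We use randomized timing instead and leave that dependence unrestricted.

A third line supplies our tools. Random-sign priors and least favorable alternatives are standard in minimax testing (Ingster and Suslina, 2003). Theorem 1 uses the two-moment method of Kim et al. (2022). Orthogonal scores and cross-fitting follow Chernozhukov et al. (2018). Section 5.3 combines a statistic of the type of Bierens (1982) with the power-enhancement idea of Fan et al. (2015); see Lapenta et al. (2026) for a recent omnibus test of CATE heterogeneity. Our contributions are the cohort identity, the two minimax constants with tests attaining them, and the comparison with (1).

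## 3 Setup

Unit $i\in[N]$ has covariates $X_i\in\mathbb R^d$ and potential outcomes $Y_i(c)\in\mathbb R^T$, where $c$ ranges over a finite set $\mathcal A$ of cohorts. Fix proportions $\pi_c>0$ with $N\pi_c$ integers. The assignment $A=(A_1,\dots,A_N)$ is uniform over allocations with these cohort sizes and is independent of all unit-level variables. We observe $X_i$, $A_i$ and $Y_i=Y_i(A_i)$. The sharp null $H_0$ states that $Y_i(c)$ does not depend on $c$ for any unit.

Our power results use the following model.

**Assumption 1 (Additive effects).** For known matrices $S_c\in\mathbb R^{T\times k}$ and unknown $Y_i^0\in\mathbb R^T$ and $\tau_i\in\mathbb R^k$,
$$Y_i(c)=Y_i^0+S_c\tau_i. \tag{2}$$

Under *staggered adoption*, $c\in[T+1]$ is the start time and $c=T+1$ means never treated. Then $\tau=(\tau_0,\dots,\tau_{T-1})^\top$ lists the effects by lag, and $(S_c\tau)_t=\tau_{t-c}$, with $\tau_l=0$ for $l<0$. A prespecified lag profile $b$ corresponds to $k=1$ and the vectors $S_cb$. For parallel-group and crossover designs with lag-invariant effects, $S_c$ is the treatment path. Write $\Pi_c=S_c-\sum_a\pi_aS_a$.

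Let $\mathcal T(a)$ be a statistic computed from the covariates, the observed outcomes and a candidate assignment $a$. With $\tilde A$ an independent copy of $A$, its $p$-value is
$$p=\tilde{\mathbb P}\{\mathcal T(\tilde A)\ge\mathcal T(A)\}, \tag{3}$$
where $\tilde{\mathbb P}$ holds the data fixed. Under $H_0$, $A$ and $\tilde A$ have the same law given the covariates and outcomes. Rejecting when $p\le\alpha$ therefore has level $\alpha$ in finite samples, whether or not (2) holds.

Our impossibility results cover a larger class of tests. Call a test $\varphi_N\in[0,1]$ *valid* if $\mathbb E\varphi_N\le\alpha$ whenever the pairs $(X_i,Y_i)$ are i.i.d. and independent of $A$. Throughout, $\alpha\in(0,1)$, $T$, $\pi_c$ and $S_c$ are fixed, and $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$.

## 4 Randomization tests with orthogonal quadratic scores

### 4.1 Cancelling the untreated outcomes

Let $\mathcal Q$ be the linear space of families $Q=(Q_c)_{c\in\mathcal A}$ of symmetric $T\times T$ matrices satisfying
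$$\sum_c\pi_cQ_c=0,\qquad \sum_c\pi_cQ_cS_c=0. \tag{4}$$
Put $K(Q)=\sum_c\pi_cS_c^\top Q_cS_c$. Expanding the quadratic forms shows that, for $Q\in\mathcal Q$,
$$\sum_c\pi_c(y+S_c\tau)^\top Q_c(y+S_c\tau)=\tau^\top K(Q)\tau\qquad\text{for all }y,\tau. \tag{5}$$
The right side involves neither the untreated outcome $y$ nor the sign of $\tau$.

We measure effect size by $\tau^\top W\tau$, for a prespecified nonzero matrix $W\succeq0$. The relevant scores form the closed convex set
$$\mathcal Q_W=\{Q\in\mathcal Q:K(Q)\succeq W\}.$$
Staggered adoption supplies such scores explicitly.

**Proposition 1 (Existence of orthogonal scores).**

(i) *Consider staggered adoption with $T\ge2$ and $\{1,2,3,T+1\}\subseteq\mathcal A$. Under Assumption 1, for every unit $i$ and every $t\in[T-1]$,*
$$Y_{i,t}(1)^2-2Y_{i,t}(2)Y_{i,t+1}(2)+Y_{i,t+1}(3)^2-\{Y_{i,t+1}(T+1)-Y_{i,t}(T+1)\}^2=(\tau_{i,t-1}-\tau_{i,t-2})^2. \tag{6}$$
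*Moreover, $\mathcal Q_W\neq\emptyset$ if and only if the last row and column of $W$ vanish.*

(ii) *In any design with $k=1$, $\mathcal Q_W\ne\emptyset$ if and only if the vectors $S_c$ take at least three distinct values.*

Each term on the left of (6) is observable in one cohort. Inverse probability weighting thus estimates the population average of the right side without bias. For $t=1$, this is the mean square of the individual initial effects. A natural default under staggered adoption is $W_\circ=\operatorname{diag}(1,\dots,1,0)$.

### 4.2 Power in finite samples

Given an outcome fit $\hat\mu$ and residuals $\hat R_i=Y_i-\hat\mu(X_i)$, define
$$\mathcal T_Q(a)=\frac1N\sum_{i=1}^N\hat R_i^\top Q_{a_i}\hat R_i. \tag{7}$$

**Theorem 1 (Finite-sample power).** *Fix covariates and potential outcomes satisfying Assumption 1. Let $Q\in\mathcal Q_W$, and let $\hat\mu$ be any fixed function, for example zero. Define*
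$$\bar\Delta=\frac1N\sum_i\tau_i^\top W\tau_i,\qquad \kappa=\max_c\frac1N\sum_i\|Y_i(c)-\hat\mu(X_i)\|^4,\qquad C_Q=\sum_c\pi_c\|Q_c\|_{\rm op}^2.$$
*If $\bar\Delta>0$, the $p$-value based on (7) satisfies*
$$\mathbb P(p>\alpha)\le\frac{4(1+\alpha^{-1})\,C_Q\,\kappa}{(N-1)\bar\Delta^2}.$$

Thus, for bounded $\kappa$, power is close to one once $\bar\Delta^{1/2}$ is a large multiple of $N^{-1/4}$. The only randomness is the assignment, and the effects need not be functions of the covariates.

### 4.3 Fitting the score once

To obtain the best constant, we choose $Q$ to minimize an estimate of the variance of (7).

**Algorithm 1** (for $\mathcal Q_W\ne\emptyset$).

1. Regress $Y_i$ on $X_i$ and compute the residuals $\hat R_i$.
2. With $\widehat{\operatorname{Var}}$ the empirical variance over all $N$ units, solve the convex program
$$\hat Q=\arg\min_{Q\in\mathcal Q_W}\sum_c\pi_c\Big\{\widehat{\operatorname{Var}}(\hat R_i^\top Q_c\hat R_i)+N^{-1}\|Q_c\|_F^2\Big\}. \tag{8}$$
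3. Compute the $p$-value (3) for $\mathcal T_{\hat Q}$, and call it $p_Q$.

Steps 1 and 2 are run once and do not use the assignments. Each randomization draw then requires $O(N)$ additions.

## 5 Power comparison

### 5.1 Minimax power without an oracle

**Assumption 2 (Local alternatives).** For each $N$, the triples $(X_i,\epsilon_i,\tau_i)$ are i.i.d. and $Y_i^0=\mu_{0,N}(X_i)+\epsilon_i$. The law of $(X,\epsilon)$ does not depend on $N$, and $\epsilon$ has a density. Also, $\mathbb E\|\epsilon\|^4<\infty$ and $\mathbb E\|\tau_i\|^4\to0$.

**Assumption 3 (Outcome fit).** One of the following holds.

(a) Residuals of odd-numbered units use a fit on the even-numbered units, and conversely. Both fits satisfy $\int\|\hat\mu-\mu_{0,N}\|^4\,dP_X\to_p0$.

(b) The fit uses all units, and $\hat\mu-\mu_{0,N}=\hat\Theta\phi$, where $\hat\Theta\to_p0$ and $\phi$ is a fixed finite feature vector with $\mathbb E\|\phi(X)\|^4<\infty$.

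We do not require $\mathbb E[\epsilon\mid X]=0$. Thus $\mu_{0,N}$ may be the target of a misspecified regression, whose approximation error is absorbed in $\epsilon$. The folds in (a) serve only the outcome regression, and all $N$ assignments are rerandomized in the test.

Define $\Delta_N=\mathbb E[\tau_i^\top W\tau_i]$ and
$$\omega^2(Q)=\sum_c\pi_c\operatorname{Var}(\epsilon^\top Q_c\epsilon),\qquad B_W=\Big\{\min_{Q\in\mathcal Q_W}\omega(Q)\Big\}^{-1}, \tag{9}$$
with $B_W=0$ if $\mathcal Q_W$ is empty.

For the converse, fix a function $\mu^\circ$ and $h>0$. Let $\mathcal C_N(h)$ be the set of models with $Y_i^0=\mu_0(X_i)+\epsilon_i$ and $\tau_i=\tau(X_i)$, where the measurable functions $\mu_0$ and $\tau$ satisfy
$$\sqrt N\Delta_N=h,\qquad \sup_x\{\|\mu_0(x)-\mu^\circ(x)\|+\|\tau(x)\|\}\le N^{-1/4}\log N.$$

**Theorem 2 (Minimax power without an oracle).**

(i) *If $\mathcal Q_W\neq\emptyset$ and Assumptions 1–3 hold, then*
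$$\mathbb P(p_Q\le\alpha)\ge1-\Phi\big(z_{1-\alpha}-B_W\sqrt N\Delta_N\big)+o(1).$$

(ii) *Suppose Assumption 1 holds, the law of $X$ has no atoms, and $\epsilon\sim N(0,\Sigma)$ is independent of $X$, with $\Sigma\succ0$. In every design, every sequence of valid tests satisfies*
$$\limsup_{N\to\infty}\ \inf_{\mathcal C_N(h)}\mathbb E\varphi_N\le1-\Phi(z_{1-\alpha}-hB_W).$$
*This holds even if the tests use $\mu^\circ$, $\Sigma$ and the law of $X$.*

The two bounds match, and Algorithm 1 attains them without knowing $\mu^\circ$ or $\Sigma$, provided $\mathbb E\|\mu^\circ(X)\|^4<\infty$. To see this, use nearest-neighbor regression with $\lceil\sqrt N\rceil$ neighbors in Assumption 3(a). Stone (1977) shows that this estimator is $L^4$-consistent for every fixed i.i.d. law whose response has a finite fourth moment. It is an average of responses, so uniformly vanishing perturbations of the responses do not affect consistency. Part (i) therefore applies along every sequence of models in $\mathcal C_N(h)$, and hence uniformly.

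Theorem 2 also shows that some test has nontrivial worst-case power at the scale $N^{-1/4}$ exactly when $\mathcal Q_W\ne\emptyset$. By Proposition 1, no valid test can extend our guarantee to the last lag.

### 5.2 Minimax power with the oracle

We now grant the information used in (1). Let the $X_i$ be i.i.d., let $\epsilon_i\sim N(0,\Sigma)$ be i.i.d. and independent of the covariates, with $\Sigma\succ0$, and suppose
$$Y_i=\mu_N(X_i)+\theta_Ns_N(X_i)\Pi_{A_i}g_N(X_i)+\epsilon_i,\qquad \sqrt N\theta_N^2\to h\in(0,\infty). \tag{10}$$
The outcome mean $\mu_N$ and the unsigned CATE $\theta_Ng_N$ are known, and the sign function $s_N(x)\in\{-1,1\}$ is not. Assume that the $g_N$ are uniformly bounded and converge pointwise to $g$. Define
$$D_c(x)=\Pi_cg(x)g(x)^\top\Pi_c^\top-\sum_a\pi_a\Pi_ag(x)g(x)^\top\Pi_a^\top,$$
$$B_{\rm or}^2=\frac12\sum_c\pi_c\,\mathbb E\|\Sigma^{-1/2}D_c(X)\Sigma^{-1/2}\|_F^2.$$
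Define $D_{c,N}$ in the same way from $g_N$. With $R_i=Y_i-\mu_N(X_i)$ and $\hat\Omega=(N^{-1}\sum_iR_iR_i^\top)^{-1}$, use the statistic
$$\mathcal T_{\rm or}(a)=\frac1{2N}\sum_i\Big[R_i^\top\hat\Omega D_{a_i,N}(X_i)\hat\Omega R_i-\operatorname{tr}\{\hat\Omega D_{a_i,N}(X_i)\}\Big]. \tag{11}$$
Its $p$-value is unchanged by rescaling $g_N$ or by changing its sign at any covariate value.

**Theorem 3 (Minimax power with the oracle).** *Consider model (10).*

(i) *If $B_{\rm or}>0$, the test based on (11) has limiting power $1-\Phi(z_{1-\alpha}-hB_{\rm or})$ for every sequence $s_N$.*

(ii) *If the law of $X$ has no atoms, every sequence of valid tests satisfies*
$$\limsup_{N\to\infty}\ \inf_{s_N}\mathbb E\varphi_N\le1-\Phi(z_{1-\alpha}-hB_{\rm or}).$$

The value of the oracle depends on the design. With two cohorts, Proposition 1(ii), applied to the vectors $S_c\tau$ for any $\tau$ with $\tau^\top W\tau>0$, shows that $B_W=0$. Yet $B_{\rm or}>0$ whenever $\pi_1\ne\pi_2$ and $(S_1-S_2)g(X)$ is not almost surely zero. In a two-arm trial, worst-case power at this scale therefore comes entirely from the oracle. Under staggered adoption it does not.

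### 5.3 Fixed patterns of heterogeneity

The least favorable signs in Theorems 2 and 3 oscillate faster as $N$ grows. A fixed pattern is easier to detect, and it can be exploited at no asymptotic cost. Let $p_\Psi$ be the $p$-value (3) for
$$\Psi(a)=\frac1N\sum_{i,j}e^{-\|X_i-X_j\|^2/2}\,Y_i^\top\Pi_{a_i}\Pi_{a_j}^\top Y_j.$$
For a sequence $\eta_N\in(0,1)$ tending to zero, put $p^\dagger=\min\{p_Q/(1-\eta_N),\,p_\Psi/\eta_N\}$.

**Proposition 2.** *Rejecting when $p^\dagger\le\alpha$ has level $\alpha$, and Theorem 2(i) holds with $p^\dagger$ in place of $p_Q$.*

*Suppose further that Assumption 1 holds with i.i.d. units, a fixed covariate law and $\sup_N\mathbb E\|Y_i^0\|^2<\infty$. Let $\tau_i=\theta_Ng_N(X_i)$, where $\theta_N$ is bounded, $g_N\to g$ in $L^2$, and $\sum_c\pi_c\mathbb E\|\Pi_cg(X)\|^2>0$. If $\eta_NN\theta_N^2\to\infty$, the power tends to one. This last conclusion does not require Assumptions 2 and 3.*

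### 5.4 Geometric effects

We return to Theorem 4 of Zheng and Zhang (2026), with units chosen so that $\sigma=1$. There $T\ge3$, $\pi_c=1/(T+1)$, $\epsilon\sim N(0,I_T)$, and the control means are square integrable. The effects are
$$\tau_i=\{\delta_N+\theta_Nu(X_i)\}b,\qquad b=(1,\rho,\dots,\rho^{T-1})^\top,\qquad 0<\rho\le\tfrac12,$$
where $u$ is fixed and bounded, $\mathbb Eu(X)=0$, $\mathbb Eu(X)^2=1$, $\sqrt N\delta_N\to0$ and $\sqrt N\theta_N^2\to h<\infty$.

Their proof gives the constant in (1) as follows. Let $d_c=\Pi_cb$, and let $Z\sim N(0,I_T)$ be independent of $X$. For certain fixed vectors $v_c$, put $\zeta_c(z)=\operatorname{sgn}(d_c^\top z)\,v_c^\top z$ and $q_c=\zeta_c-\sum_a\pi_a\zeta_a$. Then
$$B_g=\frac{\mathbb E|u(X)|^3\cdot\frac12\sum_c\pi_c\operatorname{Cov}\{q_c(Z),(d_c^\top Z)^2\}}{\big[\sum_c\pi_c\operatorname{Var}\{|u(X)|q_c(Z)\}\big]^{1/2}}. \tag{12}$$

**Theorem 4 (Comparison with sign selection).** *In this setting, the following hold.*

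(i) *If $h>0$, Theorem 3 applies with $g=ub$, and*
$$B_g^2\le\Big(1-\frac1{4(T+1)}\Big)\frac{\{\mathbb E|u(X)|^3\}^2}{\mathbb Eu(X)^4}\,B_{\rm or}^2<B_{\rm or}^2. \tag{13}$$

(ii) *The test based on $p^\dagger$, with $W=W_\circ$, $\eta_N=1/\log N$ and any outcome fit, has limiting power one whenever $N\theta_N^2/\log N\to\infty$. This includes every case with $h>0$.*

(iii) *Suppose $|u|\equiv1$, and run Algorithm 1 with the profile $b$ prespecified and $W=1$. Then $B_W>B_g$ for $(T,\rho)=(3,1/2)$, and for all $\rho\le1/2$ once $T$ is sufficiently large.*

By (i), a test with the same information as the sign-selected test has strictly higher limiting power throughout the range of (1) with $h>0$. The gap can be large. If $|u|=M$ with probability $M^{-3}$ and $|u|\le1$ otherwise, then $B_g^2/B_{\rm or}^2\le4/M$.

The test in (ii) uses no knowledge of the means, $u$, $\rho$ or $\sigma$. Up to a logarithm, it reaches the scale $N^{-1/2}$ of the signed oracle of Zheng and Zhang. In the cases covered by (iii), even the worst-case constant of Algorithm 1 exceeds the constant of oracle sign selection. We have not proved (iii) for every $T$ and $\rho$.

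## 6 Discussion

Staggered timing reveals the size of individual effects even when their signs and the outcome means are unknown. This turns an oracle power calculation into a guarantee for a computable test. The constant $B_W$ also gives a criterion for choosing cohort proportions.

The results have limits. Validity needs no model, but the power guarantees use Assumption 1, under which a unit's effect depends on the lag and not on the start time. Theorem 2(i) needs fourth moments. The constants are proved optimal only for Gaussian errors, and nonquadratic scores may do better under other error laws. We have not studied lag-specific nulls or numerical performance.

## References

Arellano, M. and Bonhomme, S. (2012). Identifying distributional characteristics in random coefficients panel data models. *Review of Economic Studies* 79.

Bennala, N., Hallin, M. and Paindaveine, D. (2012). Pseudo-Gaussian and rank-based optimal tests for random individual effects in large $n$ small $T$ panels. *Journal of Econometrics* 170.

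Bierens, H. J. (1982). Consistent model specification tests. *Journal of Econometrics* 20.

Chen, X. (2026). Randomization inference on cell effects under absorbing treatment onset. arXiv:2610.02556.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21.

Chesher, A. (1984). Testing for neglected heterogeneity. *Econometrica* 52.

Ding, P., Feller, A. and Miratrix, L. (2016). Randomization inference for treatment effect variation. *Journal of the Royal Statistical Society B* 78.

Fan, J., Liao, Y. and Yao, J. (2015). Power enhancement in high-dimensional cross-sectional tests. *Econometrica* 83.

Gu, J. (2016). Neyman's $C(\alpha)$ test for unobserved heterogeneity. *Econometric Theory* 32.

Guo, W., Lee, J. and Toulis, P. (2025). ML-assisted randomization tests for detecting treatment effects in A/B experiments. arXiv:2501.07722.

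Hoeffding, W. (1951). A combinatorial central limit theorem. *Annals of Mathematical Statistics* 22.

Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. *Annals of Mathematical Statistics* 23.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing under Gaussian Models.* Springer.

Kim, I., Balakrishnan, S. and Wasserman, L. (2022). Minimax optimality of permutation tests. *Annals of Statistics* 50.

Lapenta, E., Strittmatter, A. and Vergara Merino, P. (2026). A machine-learning-compatible omnibus test for treatment effect heterogeneity. arXiv:2607.06412.

Rosenbaum, P. R. (2002). Covariance adjustment in randomized experiments and observational studies. *Statistical Science* 17.

Stone, C. J. (1977). Consistent nonparametric regression. *Annals of Statistics* 5.

*Testing for Omitted Heterogeneity* (2026). arXiv:2612.31512.

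van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge University Press.

Zhang, Y. and Gao, Z. (2025). Adaptive sample splitting for randomization tests. arXiv:2504.21572.

Zheng, F. and Zhang, Y. (2026). Fit CATE once: Model-assisted randomization tests without sample splitting. arXiv:2605.09116.

## Appendix A Technical proofs

### A.1 Approximation of the randomization distribution

For fixed vectors $x_i(c)$ in a Hilbert space,
$$\mathbb E\Big\|\sum_ix_i(A_i)-\sum_{i,c}\pi_cx_i(c)\Big\|^2\le\frac N{N-1}\sum_{i,c}\pi_c\|x_i(c)\|^2. \tag{14}$$
To see this, represent $A$ by a uniform permutation of $N$ slots. In each coordinate, the variance is $(N-1)^{-1}$ times the sum of squares of the doubly centered $N\times N$ array (Hoeffding, 1951). Double centering is an orthogonal projection, so it cannot increase that sum.

**Lemma 1.** *Let $(X_i,\epsilon_i)$ be i.i.d. with a fixed law, and let $\psi_i(c)=\psi_c(X_i,\epsilon_i)$ be square integrable. Assume $\sum_c\pi_c\psi_c=0$ and $\omega^2=\sum_c\pi_c\operatorname{Var}\psi_c>0$. Let $\hat\psi_i(c)$ be scores computed from the data, with $\sum_c\pi_c\hat\psi_i(c)=0$. Write $U(a)=N^{-1/2}\sum_i\psi_i(a_i)$, and define $\hat U(a)$ likewise. Suppose that*

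(a) $N^{-1}\sum_{i,c}\{\hat\psi_i(c)-\psi_i(c)\}^2\to_p0$;

(b) $\hat U(A)\ge U(A)+t_N+o_p(1)$ *for constants $t_N$.*

*Then, for any $\alpha_N\to\alpha$, the $p$-value based on $\hat U$ satisfies*
$$\mathbb P(p\le\alpha_N)\ge1-\Phi(z_{1-\alpha}-t_N/\omega)+o(1),$$
*with equality if equality holds in (b).*

*Proof.* We use the argument of Hoeffding (1952). Let $\tilde A$ and $\tilde A'$ be independent copies of $A$. The fraction of units with $(\tilde A_i,\tilde A_i')=(c,c')$ tends in probability to $\pi_c\pi_{c'}$.

Given both assignments, $(U(\tilde A),U(\tilde A'))$ has mean zero and is a normalized sum over finitely many groups of i.i.d. vectors. Both variances equal $\omega^2$, and the covariance tends to $\operatorname{Var}(\sum_c\pi_c\psi_c)=0$. The pair therefore converges in law to $N(0,\omega^2I_2)$. By (14) and (a), $\hat U(\tilde A)-U(\tilde A)=o_p(1)$, so $(\hat U(\tilde A),\hat U(\tilde A'))$ has the same limit.

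It follows that the first two moments of $\tilde{\mathbb P}\{\hat U(\tilde A)\le x\}$ tend to $\Phi(x/\omega)$ and $\Phi(x/\omega)^2$. This distribution function thus converges in probability to $\Phi(x/\omega)$, uniformly in $x$ by monotonicity. Hence $p=1-\Phi(\hat U(A)/\omega)+o_p(1)$. The claim follows from (b), since the distribution function of $U(A)/\omega$ converges uniformly to $\Phi$. ∎

### A.2 A power bound for random signs

**Lemma 2.** *Let the $X_i$ be i.i.d. from a law without atoms, and let $\epsilon_i\sim N(0,I_T)$ be i.i.d. and independent of them. Let $F_{c,N}(x)\in\mathbb R^{T\times r}$ be uniformly bounded and converge pointwise to $F_c(x)$. Suppose $\sqrt N\theta_N^2\to h$. For measurable $s:\mathbb R^d\to\{-1,1\}^r$, consider*
$$Y_i=\mu_N(X_i)+\theta_NF_{A_i,N}(X_i)s(X_i)+\epsilon_i.$$
*Put $J_c=F_cF_c^\top$, $\bar J=\sum_c\pi_cJ_c$ and $\mathcal I=\frac12\sum_c\pi_c\mathbb E\|J_c(X)-\bar J(X)\|_F^2$. Then valid tests satisfy*
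$$\limsup_N\inf_s\mathbb E\varphi_N\le1-\Phi(z_{1-\alpha}-h\sqrt{\mathcal I}).$$

*Proof.* Partition the covariate space into $N^3$ cells of equal probability. Give $s$ an independent uniform value on each cell. With probability at least $1-1/N$, no two units share a cell. The resulting mixture is therefore within $1/N$ in total variation of the law $P_1$ under which each unit receives its own independent sign vector. It suffices to bound the power under $P_1$.

Write $Z_i=Y_i-\mu_N(X_i)$, and let $P_\circ$ be the law of the data when $\theta_N=0$. Then $dP_1/dP_\circ=\prod_i\ell_{A_i}(X_i,Z_i)$, where
$$\ell_c(x,z)=2^{-r}\sum_{s\in\{-1,1\}^r}\cosh\{\theta_Nz^\top F_{c,N}(x)s\}\,e^{-\theta_N^2\|F_{c,N}(x)s\|^2/2}.$$
Put $\bar\ell=\sum_c\pi_c\ell_c$, and define $P_0$ by $dP_0/dP_\circ=\prod_i\bar\ell(X_i,Z_i)$. Under $P_0$ the pairs $(X_i,Y_i)$ are i.i.d. and independent of $A$, so $\mathbb E_0\varphi_N\le\alpha$.

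With $J_{c,N}=F_{c,N}F_{c,N}^\top$, Taylor's formula gives
$$\ell_c(x,z)=1+\tfrac12\theta_N^2\{z^\top J_{c,N}(x)z-\operatorname{tr}J_{c,N}(x)\}+O(\theta_N^4e^{C\|z\|}).$$
Let $\chi_c=\frac12(z^\top J_cz-\operatorname{tr}J_c)$ and $\bar\chi=\sum_c\pi_c\chi_c$. Under $P_\circ$, the variable $\sqrt N(\ell_c-1)$ has mean zero, is bounded in $L^4$, and converges to $h\chi_c$ in $L^2$. In particular, $\max_{i,c}|\ell_c(X_i,Z_i)-1|\to_p0$. Expanding the logarithms to second order gives, under $P_\circ$,
$$\log\frac{dP_1}{dP_\circ}=\frac h{\sqrt N}\sum_i\chi_{A_i}(X_i,Z_i)-\frac{h^2}2\sum_c\pi_c\mathbb E_\circ\chi_c^2+o_p(1),$$
$$\log\frac{dP_0}{dP_\circ}=\frac h{\sqrt N}\sum_i\bar\chi(X_i,Z_i)-\frac{h^2}2\mathbb E_\circ\bar\chi^2+o_p(1).$$

Let $\Lambda=\log(dP_1/dP_0)$ and $\varsigma=h\sqrt{\mathcal I}$. Since $\sum_c\pi_c\mathbb E_\circ(\chi_c-\bar\chi)^2=\mathcal I$, the variable $\Lambda$ converges to $N(-\varsigma^2/2,\varsigma^2)$ under $P_\circ$. It is jointly asymptotically normal with $\log(dP_0/dP_\circ)$, with covariance zero because $\sum_c\pi_c(\chi_c-\bar\chi)=0$. By Le Cam's third lemma (van der Vaart, 1998, Example 6.7), passing to $P_0$ shifts the limiting mean by this covariance. So $\Lambda$ has the same limit under $P_0$.

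For every $\lambda>0$,
$$\mathbb E_1\varphi_N\le\lambda\alpha+\mathbb E_0(e^\Lambda-\lambda)_+=\lambda\alpha+1-\mathbb E_0\min(e^\Lambda,\lambda).$$
At $\lambda=\exp(\varsigma z_{1-\alpha}-\varsigma^2/2)$, the last expectation tends to $\lambda\alpha+\Phi(z_{1-\alpha}-\varsigma)$. ∎

### A.3 Proof of Proposition 1

We begin with (ii). Suppose every $S_c$ equals one of two distinct vectors $s$ and $s'$. For $Q\in\mathcal Q$, let $F=\sum_{c:S_c=s}\pi_cQ_c$. By (4), the remaining terms sum to $-F$, and $F(s-s')=0$. Hence $K(Q)=(s+s')^\top F(s-s')=0$, and $\mathcal Q_W$ is empty.

Now suppose $S_{c_1},S_{c_2},S_{c_3}$ are distinct. Choose $v$ so that the numbers $x_j=v^\top S_{c_j}$ are distinct. The divided-difference weights $\lambda_j=\prod_{l\ne j}(x_j-x_l)^{-1}$ satisfy $\sum_j\lambda_j=\sum_j\lambda_jx_j=0$ and $\sum_j\lambda_jx_j^2=1$. Set $\pi_{c_j}Q_{c_j}=W\lambda_jvv^\top$, and set the other $Q_c$ to zero. Then (4) holds and $K(Q)=W$.

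For (i), write $x=Y^0_{i,t}$, $y=Y^0_{i,t+1}$, $a=\tau_{i,t-1}$ and $a'=\tau_{i,t-2}$. The left side of (6) is
$$(x+a)^2-2(x+a')(y+a)+(y+a')^2-(y-x)^2=(a-a')^2.$$
Sum (6) over $t$, and collect the terms involving cohort $c$ as $\pi_cY_i(c)^\top Q_cY_i(c)$. The identity holds for all $Y_i^0$ and $\tau_i$, so comparing coefficients gives (4) and
$$\tau^\top K(Q)\tau=\sum_{l=0}^{T-2}(\tau_l-\tau_{l-1})^2.$$
Since $\tau_{-1}=0$, the null space of this form is spanned by $e=(0,\dots,0,1)^\top$. If $We=0$, a sufficiently large multiple of $Q$ therefore lies in $\mathcal Q_W$.

Conversely, $S_ce$ takes only the values $e$ and $0$. The first paragraph gives $e^\top K(Q)e=0$ for every $Q\in\mathcal Q$. Thus $K(Q)\succeq W\succeq0$ forces $We=0$. ∎

### A.4 Proof of Theorem 1

Put $v=C_Q\kappa/(N-1)$. Applying (5) with $y=Y_i^0-\hat\mu(X_i)$ gives $\mathbb E\mathcal T_Q(A)\ge\bar\Delta$. By (14), $\operatorname{Var}\mathcal T_Q(A)\le v$. Hence $\mathbb P\{\mathcal T_Q(A)\le\bar\Delta/2\}\le4v/\bar\Delta^2$.

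Given the data, $\mathcal T_Q(\tilde A)$ has mean zero by (4). By (14), its variance $\tilde V$ is at most $C_Q\{N(N-1)\}^{-1}\sum_i\|\hat R_i\|^4$, so $\mathbb E\tilde V\le v$. When $\mathcal T_Q(A)>\bar\Delta/2$, Chebyshev's inequality gives $p\le4\tilde V/\bar\Delta^2$. By Markov's inequality, this bound exceeds $\alpha$ with probability at most $4v/(\alpha\bar\Delta^2)$. Adding the two probabilities proves the theorem. ∎

### A.5 Proof of Theorem 2(i)

**Convergence of the fitted score.** A nonzero quadratic form in $\epsilon$ is not almost surely constant, because $\epsilon$ has a density. Thus $\omega$ is a Euclidean norm on $\mathcal Q$. It has a unique minimizer $Q^*$ on $\mathcal Q_W$, and $Q^*\ne0$ because $W\ne0$.

Assumptions 2 and 3 give
$$\frac1N\sum_i\|\hat R_i-\epsilon_i\|^4\to_p0, \tag{15}$$
using Markov's inequality conditionally on the training fold in case (a). By Hölder's inequality, the empirical moments of $\hat R_i$ up to order four converge to those of $\epsilon$. The objective in (8) is therefore $\{1+o_p(1)\}\omega^2(Q)$, uniformly over $Q\in\mathcal Q$. By the projection inequality for a convex set,
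$$\omega^2(\hat Q-Q^*)\le\omega^2(\hat Q)-\omega^2(Q^*)=o_p(1).$$
Together with (15), this verifies condition (a) of Lemma 1 for $\psi_c=\epsilon^\top Q_c^*\epsilon$ and $\hat\psi_i(c)=\hat R_i^\top\hat Q_c\hat R_i$.

**The observed statistic.** We claim that, for every fixed $Q\in\mathcal Q$,
$$\sqrt N\,\mathcal T_Q(A)=\frac1{\sqrt N}\sum_i\epsilon_i^\top Q_{A_i}\epsilon_i+\sqrt N\operatorname{tr}\{K(Q)\,\mathbb E[\tau_1\tau_1^\top]\}+o_p(1). \tag{16}$$

Consider Assumption 3(a). Fix a fold $\mathcal F$, and condition on $A$ and on the units outside $\mathcal F$. The fitting error $f=\mu_{0,N}-\hat\mu$ for this fold is then fixed. The variables
$$\xi_i(c)=\{\epsilon_i+f(X_i)+S_c\tau_i\}^\top Q_c\{\epsilon_i+f(X_i)+S_c\tau_i\}-\epsilon_i^\top Q_c\epsilon_i$$
are conditionally i.i.d. over $i\in\mathcal F$. By Hölder's inequality their conditional second moments are $o_p(1)$, and so are their conditional means $e_c$. By (4) and (5),
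$$\sum_c\pi_ce_c=\mathbb E[\tau_1^\top K(Q)\tau_1],$$
whatever $f$ is. The number $n_c$ of units of $\mathcal F$ in cohort $c$ is hypergeometric, so $n_c=|\mathcal F|\pi_c+O_p(\sqrt N)$. Chebyshev's inequality gives
$$\sum_{i\in\mathcal F}\xi_i(A_i)=\sum_cn_ce_c+o_p(\sqrt N)=|\mathcal F|\,\mathbb E[\tau_1^\top K(Q)\tau_1]+o_p(\sqrt N).$$
Adding the two folds proves (16).

Under Assumption 3(b), write $\hat R_i=R_i^0-\hat\Theta\phi(X_i)$ with $R_i^0=\epsilon_i+S_{A_i}\tau_i$. The preceding argument with $f=0$ proves (16) for the residuals $R_i^0$. Passing to $\hat R_i$ adds a polynomial in $\hat\Theta$ with no constant term. Its coefficients are fixed linear combinations of the entries of
$$N^{-1/2}\sum_iQ_{A_i}R_i^0\phi(X_i)^\top\quad\text{and}\quad N^{-1/2}\sum_iQ_{A_i}\otimes\phi(X_i)\phi(X_i)^\top.$$
Given $A$, these have mean zero by (4) and bounded variance. The added term is thus $o_p(1)$, and (16) holds again.

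**Conclusion.** The remainder in (16) and the first term on its right side are linear in $Q$. On a basis of $\mathcal Q$ they are $o_p(1)$ and $O_p(1)$, respectively. We may therefore substitute $\hat Q=Q^*+o_p(1)$. Since $K(\hat Q)\succeq W$,
$$\sqrt N\,\mathcal T_{\hat Q}(A)\ge\frac1{\sqrt N}\sum_i\epsilon_i^\top Q^*_{A_i}\epsilon_i+\sqrt N\Delta_N+o_p(1).$$
Lemma 1 with $\omega=1/B_W$ completes the proof. ∎

### A.6 Proof of Theorem 2(ii)

Multiply the outcomes and the matrices $S_c$ by $\Sigma^{-1/2}$, and replace $Q_c$ by $\Sigma^{1/2}Q_c\Sigma^{1/2}$. This leaves $B_W$ unchanged, so we work with $\Sigma=I_T$.

On families of symmetric matrices, use the inner product $\langle Q,Q'\rangle=\sum_c\pi_c\operatorname{tr}(Q_cQ'_c)$. Then $\omega^2(Q)=2\|Q\|^2$, and (4) shows that
$$\mathcal Q^\perp=\big\{(M+CS_c^\top+S_cC^\top)_c:\ M=M^\top,\ C\in\mathbb R^{T\times k}\big\}. \tag{17}$$
For a symmetric $k\times k$ matrix $G$, let $E(G)$ be the orthogonal projection of $(S_cGS_c^\top)_c$ onto $\mathcal Q$. Then $\operatorname{tr}\{GK(Q)\}=\langle Q,E(G)\rangle$ for all $Q\in\mathcal Q$.

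**A least favorable covariance.** Fix $B>B_W$. By (9), the compact convex set $\{K(Q):Q\in\mathcal Q,\ \omega(Q)\le1/B\}$ is disjoint from the closed convex set $\{K:K\succeq W\}$. This is also true when $\mathcal Q_W$ is empty. Strict separation gives a symmetric $G$ such that
$$\frac{\|E(G)\|}{\sqrt2\,B}=\max_{Q\in\mathcal Q:\ \omega(Q)\le1/B}\operatorname{tr}\{GK(Q)\}<\inf_{K\succeq W}\operatorname{tr}(GK).$$
The infimum is finite only if $G\succeq0$, in which case it equals $\operatorname{tr}(GW)$. The inequality is strict, so we may add a small multiple of the identity to $G$ and then rescale. This gives
$$G\succ0,\qquad\operatorname{tr}(GW)=1,\qquad\tfrac12\|E(G)\|^2<B^2.$$

**The alternatives.** By (17), $E(G)_c=S_cGS_c^\top+CS_c^\top+S_cC^\top+M$ for some $C$ and $M$. Set $L=CG^{-1}$ and $J_c=(L+S_c)G(L+S_c)^\top$. Then $J_c-E(G)_c$ does not depend on $c$. Since $\sum_c\pi_cE(G)_c=0$, it follows that $J_c-\bar J=E(G)_c$.

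By diagonalizing $G^{1/2}WG^{1/2}$, write $G=HH^\top$ with $H^\top WH$ diagonal. Let $\theta_N^2=h/\sqrt N$. For $s:\mathbb R^d\to\{-1,1\}^k$, define
$$\tau(x)=\theta_NHs(x),\qquad\mu_0(x)=\mu^\circ(x)+L\tau(x).$$
Then $\tau(x)^\top W\tau(x)=\theta_N^2\operatorname{tr}(GW)=h/\sqrt N$. Both $\tau$ and $\mu_0-\mu^\circ$ are uniformly $O(N^{-1/4})$, also in the original coordinates. All these models therefore lie in $\mathcal C_N(h)$ for large $N$.

They have the form in Lemma 2, with $F_c=(L+S_c)H$ and $\mathcal I=\frac12\|E(G)\|^2<B^2$. Apply that lemma and let $B\downarrow B_W$. ∎

### A.7 Proof of Theorem 3

The statistic (11) and the constant $B_{\rm or}$ are unchanged when the outcomes and the $\Pi_c$ are multiplied by $\Sigma^{-1/2}$. We may thus take $\Sigma=I_T$. Part (ii) is Lemma 2 with $r=1$ and $F_{c,N}=\Pi_cg_N$.

For (i), let $\psi_c=\frac12\{\epsilon^\top D_c(X)\epsilon-\operatorname{tr}D_c(X)\}$. Then $\sum_c\pi_c\psi_c=0$ and $\sum_c\pi_c\operatorname{Var}\psi_c=B_{\rm or}^2$. Let $\hat\psi_i(c)$ be the contribution of unit $i$ to $N\mathcal T_{\rm or}$ when $a_i=c$.

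First replace $\hat\Omega$ by $I_T$. Given $A$, the units are independent, and dominated convergence gives $\hat\psi_i(c)-\psi_i(c)\to0$ in $L^2$, uniformly in $i$, $A$ and $s_N$. Hence the conditional variance of $\hat U(A)-U(A)$ tends to zero. Its conditional mean is
$$\frac{\sqrt N\theta_N^2}2\sum_c\pi_c\mathbb E\big[g_N^\top\Pi_c^\top D_{c,N}\Pi_cg_N\big]=\frac{\sqrt N\theta_N^2}2\sum_c\pi_c\mathbb E\|D_{c,N}\|_F^2\to hB_{\rm or}^2,$$
where the equality uses $\sum_c\pi_cD_{c,N}=0$. Thus conditions (a) and (b) of Lemma 1 hold, with equality in (b) and $t_N=hB_{\rm or}^2$.

Now restore $\hat\Omega=I_T+o_p(1)$. Condition (a) persists because $N^{-1}\sum_i\|R_i\|^4=O_p(1)$. Also, $\hat U(A)$ is a polynomial in $\hat\Omega$. Its coefficients are fixed linear combinations of the entries of
$$N^{-1/2}\sum_iD_{A_i,N}(X_i)\quad\text{and}\quad N^{-1/2}\sum_iD_{A_i,N}(X_i)\otimes R_iR_i^\top.$$
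Given $A$, these have bounded variances, and their means are $0$ and $O(\sqrt N\theta_N^2)$. So $\hat U(A)$ changes by $o_p(1)$, and Lemma 1 applies. ∎

### A.8 Proof of Proposition 2

The level follows from the union bound. The guarantee of Theorem 2(i) is retained by taking $\alpha_N=(1-\eta_N)\alpha$ in Lemma 1.

For the last claim, let $\xi_i(c)$ be the function $\nu\mapsto e^{\mathrm i\nu^\top X_i}\Pi_c^\top Y_i$, viewed in $L^2$ of the standard Gaussian measure on $\mathbb R^d$. Then $\Psi(a)=\|N^{-1/2}\sum_i\xi_i(a_i)\|^2$. Since $\sum_c\pi_c\Pi_c=0$, inequality (14) gives $\tilde{\mathbb E}\Psi(\tilde A)=O_p(1)$.

Let $\Gamma=\sum_c\pi_c\Pi_c^\top\Pi_c$. Given $A$, the sum $N^{-1/2}\sum_i\xi_i(A_i)$ has bounded variance and mean
$$\nu\mapsto\sqrt N\theta_N\,\mathbb E\big[e^{\mathrm i\nu^\top X}\Gamma g_N(X)\big].$$
The expectation converges uniformly in $\nu$ to the Fourier transform of the nonzero measure $\Gamma g\,dP_X$. That transform is continuous and not identically zero, so it has positive norm. Hence, for some $c_0>0$, we have $\Psi(A)\ge c_0N\theta_N^2$ with probability tending to one. Markov's inequality gives $p_\Psi=O_p\{1/(N\theta_N^2)\}=o_p(\eta_N)$. ∎

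### A.9 Proof of Theorem 4

We first bound the efficiency of any score that is homogeneous of degree one.

**Lemma 3.** *Let $T\ge2$ and $Z\sim N(0,I_T)$. Let $\chi$ be a quadratic form. Let $q$ satisfy $q(\lambda z)=\lambda q(z)$ for $\lambda>0$ and $\mathbb Eq(Z)^2<\infty$. Then*
$$\operatorname{Cov}\{q(Z),\chi(Z)\}^2\le\frac{4T+3}{4T+4}\operatorname{Var}q(Z)\operatorname{Var}\chi(Z).$$

*Proof.* Write $q(Z)=\varrho f_1$ and $\chi(Z)=\varrho^2f_2$, where $\varrho=\|Z\|$ is independent of $(f_1,f_2)$. Then
$$\begin{aligned}
\operatorname{Cov}(q,\chi)&=\operatorname{Cov}(\varrho,\varrho^2)\,\mathbb Ef_1\mathbb Ef_2+\mathbb E\varrho^3\operatorname{Cov}(f_1,f_2),\\
\operatorname{Var}q&=\operatorname{Var}(\varrho)(\mathbb Ef_1)^2+\mathbb E\varrho^2\operatorname{Var}f_1,\\
\operatorname{Var}\chi&=\operatorname{Var}(\varrho^2)(\mathbb Ef_2)^2+\mathbb E\varrho^4\operatorname{Var}f_2.
\end{aligned}$$
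Put $m_T=\mathbb E\varrho$. The next three moments of $\varrho$ are $T$, $(T+1)m_T$ and $T(T+2)$. By the Cauchy–Schwarz inequality, the claim holds with the constant $\max(r_1,r_2)$, where
$$r_1=\frac{m_T^2}{2T(T-m_T^2)},\qquad r_2=\frac{(T+1)^2m_T^2}{T^2(T+2)}.$$

Let $a_T=m_T^2(4T^2+5T+2)/\{T^2(4T+3)\}$. Since $m_{T+2}/m_T=(T+1)/T$,
$$\frac{a_{T+2}}{a_T}=\frac{(T+1)^2(4T+3)(4T^2+21T+28)}{(T+2)^2(4T+11)(4T^2+5T+2)}.$$
The numerator exceeds the denominator by $3T-4>0$. Also $\limsup_Ta_T\le1$, because $m_T^2\le T$. Hence $a_T\le1$ for all $T\ge2$. Substituting this bound on $m_T^2$ gives
$$r_1\le\frac{4T+3}{4T+4},\qquad r_2\le\frac{(T+1)^2(4T+3)}{(T+2)(4T^2+5T+2)}\le\frac{4T+3}{4T+4}.$$
The last step uses $(T+2)(4T^2+5T+2)=4(T+1)^3+T^2$. ∎

**Part (i).** When $h>0$, we have $\delta_N/\theta_N\to0$. So (10) holds with $g_N=(u+\delta_N/\theta_N)b$.

Put $\bar D=\sum_c\pi_cd_cd_c^\top$ and $\chi_c(z)=\frac12z^\top(d_cd_c^\top-\bar D)z$. Then $B_{\rm or}^2=\mathbb Eu^4\sum_c\pi_c\operatorname{Var}\chi_c$. Since $\sum_c\pi_cq_c=0$, the numerator of (12) equals $\mathbb E|u|^3\sum_c\pi_c\operatorname{Cov}(q_c,\chi_c)$. In the denominator,
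$$\operatorname{Var}(|u|q_c)=\mathbb Eq_c^2-(\mathbb E|u|)^2(\mathbb Eq_c)^2\ge\operatorname{Var}q_c.$$
Each $q_c$ is homogeneous of degree one. Lemma 3 and the Cauchy–Schwarz inequality over $c$ give the first inequality in (13). It implies $B_{\rm or}>0$, because $B_g>0$. The second inequality then follows from $(\mathbb E|u|^3)^2\le\mathbb Eu^2\,\mathbb Eu^4$.

**Part (ii).** Proposition 1 shows that $\mathcal Q_{W_\circ}$ is nonempty. The rate condition gives $\delta_N/\theta_N\to0$, so $g_N\to ub$ uniformly. Also $(\Pi_1-\Pi_{T+1})b=b\ne0$. Proposition 2 therefore applies.

**Part (iii).** Use the notation of Section A.6, with $S_cb$ in place of $S_c$. Since $k=1$ and $W=1$,
$$B_W=\max_{Q\in\mathcal Q\setminus\{0\}}K(Q)/\omega(Q)=\|E(1)\|/\sqrt2.$$
By (17), $\|E(1)\|$ is the distance from $(d_cd_c^\top-\bar D)_c$ to $\mathcal Q^\perp$. Put $w=\sum_c\pi_c\|d_c\|^2d_c$. Using $\sum_c\pi_cd_c=0$, we obtain
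$$B_W^2=\frac12\min_{v\in\mathbb R^T}\sum_c\pi_c\|d_cd_c^\top-\bar D-d_cv^\top-vd_c^\top\|_F^2=B_{\rm or}^2-w^\top\{(\operatorname{tr}\bar D)I_T+\bar D\}^{-1}w.$$
By (13), it suffices to show that
$$\frac{\|w\|^2}{B_{\rm or}^2\operatorname{tr}\bar D}<\frac1{4(T+1)},\qquad\text{where}\quad 2B_{\rm or}^2=\sum_c\pi_c\|d_c\|^4-\|\bar D\|_F^2. \tag{18}$$
The ratio in (18) is unchanged by a common rescaling of the $d_c$.

For $T=3$ and $\rho=1/2$, the vectors $16d_c$ are
$$(12,2,-3),\quad(-4,10,1),\quad(-4,-6,9),\quad(-4,-6,-7).$$
For these vectors, $\operatorname{tr}\bar D=127$, $w=(120,20,34)$ and $2B_{\rm or}^2=16557-5889=10668$. The ratio is $15956/(5334\cdot127)<0.024<1/16$.

Now let $T\to\infty$; all bounds below are uniform in $\rho\le1/2$. The matrix with columns $S_cb$ has row and column sums at most $2$, so $\|\bar D\|_{\rm op}\le4/(T+1)$. The entries of $\sum_c\pi_cS_cb$ are at most $2/(T+1)$, so
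$$\|d_c\|^2=\frac{1-\rho^{2(T+1-c)}}{1-\rho^2}+O(1/T).$$
Across cohorts, these numbers have mean $\operatorname{tr}\bar D\ge1-O(1/T)$ and variance $O(1/T)$. Since $w=\sum_c\pi_c(\|d_c\|^2-\operatorname{tr}\bar D)d_c$, the Cauchy–Schwarz inequality gives $\|w\|^2\le\|\bar D\|_{\rm op}\,O(1/T)=O(T^{-2})$. Finally,
$$2B_{\rm or}^2\ge(\operatorname{tr}\bar D)(\operatorname{tr}\bar D-\|\bar D\|_{\rm op})\ge1-O(1/T).$$
The ratio in (18) is thus $O(T^{-2})$, and (18) holds for all sufficiently large $T$. ∎
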